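# UNIVERSAL COMMUNICATION WITHOUT A TEACHER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two strangers repeatedly choose between two actions that have no common labels, and see whether they matched. Each has a private repertoire of rules. The environment is arbitrary but fixed before play, and some unknown pair of rules matches in every period. We ask how many miscoordinations the strangers must suffer. If their repertoires have Littlestone dimensions $a\le b$, one symmetric protocol attains eventual coordination with $O(2^a(b+1))$ expected miscoordinations. In the worst case this is optimal up to a factor $O(a+1)$ for $b\ge1$, and up to a constant if also $b\ge 2a$. We then characterize when approximate coordination can be reached quickly. For repertoires given by polynomial-size circuits, with privately observed descriptions, polynomially many periods suffice if and only if at least one repertoire has polynomial statistical query dimension. The bounds count periods and miscoordinations, and place no limit on computation.

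## 1. Introduction

A child acquires a language from speakers who already have it. Two strangers have no such help: each can learn only from the other, and the other is learning too. Learning theory says a great deal about the first situation. This paper asks how much harder the second one is.

Leshno and Sudan (2013) formulated the strangers' problem as a repeated coordination game in a changing environment. The players want *eventual coordination*, meaning that they match in all but finitely many periods. Leshno and Sudan showed that symmetric players without common labels need randomization, and that randomization suffices against a countable set of coordinateable strategies. Their strategy goes through an enumeration of that set, and their guarantee is qualitative. Since the players could spend a lifetime on the enumeration, this leaves open when strangers can learn to communicate at a reasonable cost.

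We give each player a *repertoire*, a set of rules that map what she observes to an action. We assume that some rule of Alice's and some rule of Bob's always select the same action. Neither player knows which rules these are, what the other's repertoire is, or what the other observes. They run the same protocol, but have no assigned roles, no shared coins and no channel besides the game. Their labels for the two actions may agree or disagree differently in every period.

We first consider eventual coordination. A player taught by a partner who follows one fixed rule needs, in the worst case, a number of mistakes given by the Littlestone dimension of her repertoire. We show that strangers with dimensions $a\le b$ can do with $O(2^a(b+1))$ expected miscoordinations. For $b\ge 1$, some repertoires force $\Omega(2^a(b-a+1))$. The cost of having no teacher is therefore exponential in the simpler repertoire and linear in the richer one. The repertoires may be uncountable.

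We then ask which repertoires escape the exponential cost if a small rate of miscoordination is tolerated. For repertoires given by polynomial-size circuits, the answer is the statistical query dimension. If it is polynomial for *one* of the players, a single protocol brings the rate below $\varepsilon$ after polynomially many periods. If it is superpolynomial for both, and their observations are private, no pair of strategies can guarantee a noticeable advantage over chance in polynomially many periods. Thus strangers can quickly coordinate on weighted votes but not on parities, although both kinds of rule are easy to teach.

The positive half of this characterization rests on the fact that speech can be detected before it is understood. If Alice's repertoire has small statistical query dimension, Bob can tell whether she is following rules or tossing coins, without knowing any of her rules. Alice uses this difference to send him bits.

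### 1.1. Related and prior work

The question comes from the theory of goal-oriented communication of Goldreich, Juba and Sudan (2012). Juba and Vempala (2011) showed that, for simple goals, building a universal user is equivalent to mistake-bounded learning. In that setting one party adapts to a server drawn from a given class. We study the cost when both must adapt. Montagna and Osherson (1999) and Case et al. (2005) study mutual adaptation through computability theory. Their results, like those of Leshno and Sudan, cover general reactive opponents, which ours do not.

Crawford and Haller (1990), Blume (2000) and Kuusisto and Rönnholm (2020) study optimal learning without a common language in a fixed game. Bordt and von Luxburg (2022) bound the regret of two players with private information in terms of the sizes of their finite policy classes. Our assumption of two compatible rules is the one used in co-training (Blum and Mitchell, 1998), where one algorithm sees both views and some labels. In the agreement protocols of Collina et al. (2025) the views are private, but labels and a channel are available.

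Statistical queries were introduced by Kearns (1998), and their dimension by Blum et al. (1994). Steinhardt, Valiant and Wager (2016) relate them to supervised learning with few bits of communication per example. Our players have no labeled examples and must build the channel themselves. Borrowed techniques are credited where they are used.

### 1.2. Organization of this paper

Section 2 gives examples and Section 3 the model. Sections 4 and 5 prove the upper and lower bounds for eventual coordination. Section 6 proves the characterization of fast coordination, and Section 7 concludes.

## 2. Coordination without a teacher

**Example 1.** Two robots built by different firms must pick the same one of two loading docks in each warehouse they visit. One has a camera and the other a rangefinder. Each has a stock of rules for choosing a dock from its own readings. Some camera rule and some rangefinder rule always pick the same dock, because both happen to detect the wider one.

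If the first robot knew which of its rules to use, it could teach that rule by following it. But it does not know, and its other rules may look like noise to the second robot. So it is not enough to decide who teaches and who learns.

**Example 2.** In each period Alice and Bob each observe $m$ private bits. In one version of the game their rules are weighted votes of their bits. In the other their rules are parities of subsets of their bits.

With a teacher, both versions take a number of mistakes polynomial in $m$. Section 6 shows that without one, the first takes polynomially many periods to reach 99% coordination and the second takes exponentially many to reach 51%.

## 3. Model and Definitions

In each period $t\ge1$ there are two actions, which each player privately labels $\pm1$. Let $s_t=1$ if the two labelings agree and $s_t=-1$ otherwise. Alice observes a description $x_t\in X$ and plays $\alpha_t$. Bob observes $y_t\in Y$ and plays $\beta_t$. Both then observe the outcome
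$$o_t=\alpha_t\beta_ts_t,$$
and they coordinate if $o_t=1$. Bob thereby learns Alice's action in his own labels, $\alpha_ts_t=\beta_to_t$, and Alice learns Bob's.

The **environment** $(x_t,y_t,s_t)_{t\ge1}$ is an arbitrary sequence fixed before play. Commonly observed descriptions, as in Leshno and Sudan, are the case $x_t=y_t$. Let $Z_T$ be the number of miscoordinations in the first $T$ periods and let $Z$ be the total. The players **eventually coordinate** if $Z<\infty$ almost surely.

**Definition 1.** A **repertoire** for Alice is a nonempty set $H$ of rules $h:X\to\{\pm1\}$, and a repertoire $G$ for Bob is defined likewise. A pair $(h,g)\in H\times G$ is a **common language** if $h(x_t)g(y_t)s_t=1$ for all $t$. An environment is **compatible** if it has a common language.

**Definition 2.** A **protocol** $U$ assigns to a repertoire $H$ a strategy $U(H)$ that uses private coins. Alice plays $U(H)$ and Bob plays $U(G)$. An **informed team** is any pair of strategies. They may depend on the players' roles and on both repertoires, and may share coins.

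Our positive results are for protocols, and our negative results hold even for informed teams. Protocols must randomize, by the argument of Leshno and Sudan: if $H=G=\{h,-h\}$, $x_t=y_t$ and $s_t=-1$, then identical deterministic players never match.

A **learner** $L$ maps each finite list of labeled descriptions to a rule, not necessarily in $H$. A list $(x_1,z_1),\dots,(x_m,z_m)$ is a **correction list** for $h$ if, for every $i$, we have $z_i=h(x_i)$ and the rule that $L$ produces from the first $i-1$ entries is wrong at $x_i$. We use the following form of the theorem of Littlestone (1988) as a definition.

**Definition 3.** The **Littlestone dimension** of $H$ is the least $d$ for which some learner has no correction list longer than $d$ for any $h\in H$.

The dimension is at most $\log_2|H|$, and can be finite for infinite $H$. All constants in asymptotic notation are absolute.

## 4. Eventual Coordination: positive results

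When cost is ignored, the problem has a short answer. Call $H$ **teachable** if some randomized algorithm, which predicts $h(x_t)$ and is then shown its value, almost surely errs finitely often for every $h\in H$ and every sequence of descriptions. Every countable repertoire is teachable, by enumeration.

**Proposition 1.** *There is a protocol under which any two teachable repertoires eventually coordinate in every compatible environment. If $H$ is not teachable, no informed team has this guarantee when Bob has one description and the single rule $g=1$.*

*Proof.* Each player fixes the coins of her algorithm. For a finite set $S$ of periods, she generates a sequence $z^S$ as follows: $z^S_t$ is the algorithm's prediction after being shown the labels $z^S_1,\dots,z^S_{t-1}$, negated if $t\in S$. Almost surely some finite $S$ reproduces her half of the common language.

Initially, and after every miscoordination, each player draws $S$ from a fixed distribution of full support and follows $z^S$. Given the algorithms' coins, each joint draw has the same positive probability of reproducing the common language. Hence there are almost surely finitely many draws.

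For the second claim take $s_t=h(x_t)$. An algorithm that simulates both players and predicts $\alpha_t\beta_t$ errs exactly when they miscoordinate. □

This argument gives no uniform bound even in dimension one, since the right set $S$ may be arbitrarily unlikely. Our first main result supplies one.

**Theorem 1.** *There is a protocol such that, for any two repertoires of finite Littlestone dimensions $a\le b$ and every compatible environment,*
$$\mathbb E Z=O\big(2^a(b+1)\big).$$

At each miscoordination exactly one player has departed from the common language, and neither knows who. One player, the *follower*, will play so that the other, the *leader*, is at fault at least about half the time. The leader can then pick a past miscoordination at random and correct herself on it. She needs $a$ correct guesses, each of which succeeds with probability about $1/2$.

### 4.1. Schedules

Time is measured in miscoordinations, which both players can count. Play is divided into stages, and a stage with budget $B$ ends at its $B$-th miscoordination. Put
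$$C=12800\sum_{r\ge0}2^{-r}(r+1)^{11},\qquad \ell_d=\Big\lfloor \frac{B}{C2^d}\Big\rfloor,\qquad \eta_r=\frac1{(r+1)^2}.$$

For each $d\ge0$ with $\ell_d\ge1$, **schedule $d$** divides an initial segment of $\{1,\dots,B\}$ into consecutive intervals called windows. The windows come in generations $r=d,d-1,\dots,0$. Generation $r$ has $m_r$ windows of length $W_r$, where
$$m_r=256\cdot2^{d-r}(r+1)^6,\qquad W_r=50(r+1)^5\ell_d .$$
The choice of $C$ makes the total length at most $B$. A window is *current* when it contains the index of the stage's next miscoordination, and *completed* once all its miscoordinations have occurred.

### 4.2. The follower

The follower does not know the leader's dimension, so he handles all schedules at once. He takes a weighted majority vote (Littlestone and Warmuth, 1994) among advisors who guess where his learner errs, as in Ben-David, Pál and Shalev-Shwartz (2009).

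There is one advisor for each schedule $d$, each window $I$ of that schedule, and each $S\subseteq I$ with $|S|\le\ell_d$. If $I$ is in generation $r$, the advisor has rate $\eta=\eta_r$, an initially empty list $\tau$, and initial capital
$$c=4^{-d}(eW_r/\ell_d)^{-\ell_d}.$$
The advisors of one window hold at most $4^{-d}$ together. Since $\sum_{r\ge0}2^{-r}(r+1)^6=18732$, the total capital is at most $2\cdot256\cdot18732<10^7$.

Let $L'$ be an optimal learner for the follower's repertoire, and let $i$ be the index of the next miscoordination. Each advisor whose window is current votes $v=L'(\tau)(y_t)$ if $i\notin S$, and votes the opposite if $i\in S$. The follower plays the sign $\beta_t$ of $\sum c\eta v$, breaking ties arbitrarily.

Nothing changes after a coordinated period. After a miscoordination, each voting advisor's capital is multiplied by $1-\eta v\beta_t$, and those with $i\in S$ append $(y_t,v)$ to their lists.

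**Lemma 1.** *Let $(h,g)$ be a common language. Suppose Bob follows, his repertoire has dimension $b$, and $\ell_d\ge\max(d,b,1)$. Whatever Alice does, every completed window in generation $r$ of schedule $d$ has more than $(1-\eta_r)W_r/2$ miscoordinations at which $\alpha_t\ne h(x_t)$.*

*Proof.* Capitals stay nonnegative. A miscoordination changes their total by $-\beta_t\sum c\eta v\le0$, so the total stays below $10^7$.

Fix a completed window, and write $W,\eta,\ell$ for its parameters. Go through its miscoordinations in order, starting with an empty list $\tau$. Whenever $L'(\tau)(y_t)\ne g(y_t)$, put the current index in $S$ and append $(y_t,g(y_t))$ to $\tau$. This builds a correction list, so $|S|\le b\le\ell$. The advisor with this set $S$ votes $g(y_t)$ at every miscoordination of the window.

At a miscoordination exactly one of $\alpha_t\ne h(x_t)$ and $\beta_t\ne g(y_t)$ holds. This advisor's capital is multiplied by $1-\eta$ in the first case and by $1+\eta$ in the second. If the first case occurs at most $(1-\eta)W/2$ times, the capital grows by a factor of at least
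$$(1-\eta)^{(1-\eta)W/2}(1+\eta)^{(1+\eta)W/2}\ge e^{\eta^2W/2}=e^{25(r+1)\ell},$$
where $0^0=1$. Since $d\le\ell$, the logarithm of the final capital is then at least
$$\ell\big(25(r+1)-\ln(200e)-5\ln(r+1)\big)>18>\ln10^7,$$
a contradiction. □

### 4.3. The leader

A leader whose repertoire has dimension $a$ uses schedule $a$ and an optimal learner $L$. She attaches a list $\sigma$ to each window, and plays $L(\sigma)$ while that window is current. In generation $a$ all lists are empty.

When generation $r\ge1$ is completed, she creates the lists of generation $r-1$ independently. For each one she picks a uniformly random miscoordination of generation $r$. If it occurred in period $t$ under the list $\sigma$, the new list is $\sigma$ followed by $(x_t,-\alpha_t)$. If her schedule is undefined or exhausted, she plays arbitrarily.

**Lemma 2.** *Suppose Alice leads and Bob follows in a compatible environment, their dimensions are $a\le b$, and $B\ge C2^a\max(b,1)$. Then with probability at least $1/2$ the stage never ends.*

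*Proof.* Fix a common language $(h,g)$. Lemma 1 applies to schedule $a$. Call a window *good* if its list is a correction list for $h$, and let $\varphi_r$ be the fraction of good windows in generation $r$. Put
$$\psi_r=2^{r-a}\prod_{j=r+1}^a(1-\eta_j)^2 .$$
Since $\prod_{j\ge1}(1-\eta_j)=1/2$, we have $\psi_r\ge2^{r-a}/4$. Also $\varphi_a=\psi_a=1$.

Condition on any history in which generation $r\ge1$ is completed with $\varphi_r\ge\psi_r$. A new window is good exactly when the chosen miscoordination lies in a good window and has $\alpha_t\neq h(x_t)$. By Lemma 1 this has probability at least
$$\psi_r(1-\eta_r)/2=\psi_{r-1}/(1-\eta_r).$$
The number of good windows in generation $r-1$ is therefore binomial, with mean $\mu\ge m_{r-1}\psi_{r-1}/(1-\eta_r)\ge64r^6$. Chebyshev's inequality gives
$$\Pr(\varphi_{r-1}<\psi_{r-1})\le\frac1{\eta_r^2\mu}\le\frac{(r+1)^4}{64r^6}\le\frac1{4r^2}.$$

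These bounds sum to less than $1/2$. So with probability at least $1/2$, either some generation $r\ge1$ is never completed, or generation $0$ contains a good window.

A good window of generation $0$ has a correction list of length $a$. Such a list cannot be extended, so Alice plays exactly $h$ in that window. By Lemma 1 the window is never completed. In both cases the stage never ends. □

Guessing a learner's mistakes at random is also used by Bun, Livni and Moran (2020), and in the fractional covers of Alon et al. (2021). Here it is the other player who keeps the odds of each guess at least close to even.

*Proof of Theorem 1.* Stage $j\ge0$ has budget $B_j=\lceil1.1^j\rceil$. At its start each player tosses a fair coin to decide whether to lead or follow. Let $j_0$ be the first stage with $B_j\ge C2^a\max(b,1)$.

In each stage $j\ge j_0$, the roles are those of Lemma 2 with probability at least $1/4$. So the stage ends with conditional probability at most $7/8$. Since $1.1\cdot7/8<1$,
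$$\mathbb EZ\le\sum_{j<j_0}B_j+\sum_{i\ge0}(7/8)^iB_{j_0+i}=O\big(2^a(b+1)\big).\qquad\square$$

*Remark.* Each player uses only her own learner, as a black box, and its mistake bound. The protocol also benefits from a teacher when there is one. If Alice simply plays $h$, Lemma 1 for schedule $0$ shows that Bob's strategy incurs $O(b+1)$ expected miscoordinations.

## 5. Eventual Coordination: impossibility results

The exponential factor cannot be avoided, even by players who know both repertoires.

**Theorem 2.** *For all integers $0\le a\le b$ with $b\ge1$, there are repertoires of dimensions $a$ and $b$ such that every informed team has a compatible environment with*
$$\mathbb EZ=\Omega\big(2^a(b-a+1)\big).$$

The players must in effect find the one common entry of two lists, and a period conveys at most two bits. The bound parallels the one for lopsided set disjointness (see Pătraşcu, 2011). We give a direct proof.

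*Proof.* Let $N=2^a$ and $M=2^b$. The repertoires are the coordinate functions on $\{\pm1\}^N$ and on $\{\pm1\}^M$, which have dimensions $a$ and $b$. Put $\theta=\ln(1+M/N)$ and $T=\lfloor N\theta/1500\rfloor$. Note that $\theta\ge(b-a+1)(\ln2)/2$.

If $y_1$ has coordinates of both signs, both values of $s_1$ extend to compatible environments. So some environment gives $\mathbb EZ\ge1/2$, which settles the case $T=0$. For $T\ge1$ it suffices to give a random compatible environment in which every deterministic team has $\mathbb EZ_T\ge T/4$.

*Two distributions.* Given strings $P_1,\dots,P_N,Q_1,\dots,Q_M,\rho,\rho'\in\{\pm1\}^T$, set
$$x_t=\rho_t\,(P_i(t))_{i\le N},\qquad y_t=\rho'_t\,(Q_j(t))_{j\le M},\qquad s_t=\rho_t\rho'_t .$$
After period $T$ set all coordinates and signs to $1$.

Under $\mathbb P_0$ all the strings are independent and uniform. Under $\mathbb P_1$ we choose $(u,v)$ uniformly and condition on $P_u=Q_v$, so that coordinates $u$ and $v$ form a common language. Under $\mathbb P_0$ the signs $s_t$ are uniform and independent of all descriptions and of each other. Hence $\mathbb E_0Z_T=T/2$.

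The transcript $\pi=(\rho_t\alpha_t,\rho'_t\beta_t)_{t\le T}$ determines the outcomes. It remains to show that its two distributions are within total variation distance $1/4$.

*The likelihood ratio.* Each of Alice's entries in $\pi$ is a function of $(P,\rho)$ and the earlier entries, and similarly for Bob. So the inputs that produce $\pi$ form a product set $R_\pi\times R'_\pi$.

Let $p_i$ be the density of $P_i$, relative to the uniform distribution on $\{\pm1\}^T$, when $(P,\rho)$ is uniform on $R_\pi$. Define $q_j$ in the same way from $R'_\pi$. Let $p$ be the average of the $p_i$, and $q$ the average of the $q_j$. Conditioning on $u$, $v$ and the uniform string $z=P_u=Q_v$ gives
$$\mathbb P_1(\pi)=\mathbb P_0(\pi)\,\mathbb E_z[p(z)q(z)].$$

Write $\operatorname{Ent}(p)=\mathbb E_z[p\ln p]$ and $\Lambda=\ln(1/\mathbb P_0(\pi))$. Subadditivity of entropy gives $\sum_i\operatorname{Ent}(p_i)\le\ln(1/\mathbb P_0(R_\pi))\le\Lambda$, and likewise for the $q_j$. By convexity,
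$$\operatorname{Ent}(p)\le\Lambda/N,\qquad\operatorname{Ent}(q)\le\Lambda/M.$$
Also $\mathbb E_0\Lambda\le2T\ln2$, since $\pi$ has $2T$ bits.

*The ratio is rarely small.* Let $F=\{z:q(z)<7/8\}$, let $\lambda$ be its uniform measure, and let $\nu=\mathbb E_z[p\mathbf 1_F]$. The function $q\ln q-q+1$ is nonnegative, and is at least $(1-q)^2/2$ on $[0,1]$. Hence $\lambda\le128\Lambda/M$.

The variational inequality $\mathbb E_z[pf]\le\operatorname{Ent}(p)+\ln\mathbb E_ze^f$, applied to $f=\theta\mathbf 1_F$, gives
$$\theta\nu\le\Lambda/N+\ln(1+\lambda M/N)\le129\Lambda/N .$$
Since $\mathbb E_z[pq]\ge\frac78(1-\nu)$, the total variation distance is
$$\mathbb E_0\big(1-\mathbb E_z[pq]\big)_+\le\frac18+\mathbb E_0\nu\le\frac18+\frac{258\,T\ln2}{N\theta}\le\frac14 .\qquad\square$$

**Corollary 1.** *For $b\ge\max(2a,1)$, the optimal worst-case expected number of miscoordinations for repertoires of dimensions $a$ and $b$ is $\Theta(2^ab)$. This holds both for protocols and for informed teams.*

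*Remark.* The proof allows each player to see all her descriptions in advance. We may therefore replace each rule $h$ by $t\mapsto h(x_t)$ and let the description be $t$. So for protocols, the lower bound also holds with commonly observed descriptions and repertoires of dimensions at most $a$ and $b$.

## 6. Fast Coordination: a characterization

Theorem 2 concerns the worst repertoires. We now ask which particular repertoires allow the players to coordinate in most periods after a short time.

**Definition 4.** A repertoire has **size at most $n$** if it is given by a Boolean circuit that computes $h_w(x)$ from an index $w$ and a description $x$, where $w$, $x$ and a standard self-delimiting encoding of the circuit each have at most $n$ bits. A protocol receives the circuit as its input.

**Definition 5** (Blum et al., 1994). The **statistical query dimension** $\operatorname{sq}(H)$ is the largest $k$ for which there are a finitely supported distribution $D$ and rules $h_1,\dots,h_k\in H$ with $|\mathbb E_D[h_ih_j]|\le1/k$ for all $i\ne j$.

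**Theorem 3.** *Let $H$ and $G$ have size at most $n$, and let $k=\min(\operatorname{sq}(H),\operatorname{sq}(G))$.*

*(i) There is a single protocol, which is told neither $n$ nor $k$, such that in every compatible environment and for every $T$,*
$$\mathbb EZ_T=O\big((n+k)^{14}+T^{13/14}\big).$$

*(ii) For every informed team and every $T\ge1$, there is a compatible environment, with private descriptions, in which*
$$\mathbb EZ_T\ge\frac T2\Big(1-\frac{7T}{k^{1/3}}\Big).$$

The two parts immediately give the following.

**Corollary 2.** *For repertoires $H_m,G_m$ of size polynomial in $m$, the following are equivalent, where guarantees range over all compatible environments.*

1. *$\min(\operatorname{sq}(H_m),\operatorname{sq}(G_m))$ is bounded by a polynomial in $m$.*
2. *Some informed team guarantees $\mathbb EZ_T/T\le1/2-1/\mathrm{poly}(m)$ at some horizon $T\le\mathrm{poly}(m)$.*
3. *The protocol of Theorem 3 guarantees $\mathbb EZ_T/T\le\varepsilon$ for every $\varepsilon>0$ and all $T\ge\mathrm{poly}(m,1/\varepsilon)$.*

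In Example 2, weighted votes have polynomial size and polynomial statistical query dimension (Sherstov, 2008). Parities are pairwise uncorrelated under the uniform distribution, so their dimension is $2^m$. A player who uses weighted votes can coordinate quickly with *any* compatible partner of polynomial size.

### 6.1. Building a channel

**Lemma 3.** *Suppose $|H|,|G|\le2^K$ and $\operatorname{sq}(H)<K$. In any $16K^5$ consecutive periods of a compatible environment, Alice can send Bob a bit with error probability at most $e^{-K}$. Each player uses only $K$ and his or her own repertoire.*

*Proof.* Divide the periods into $2K^2$ blocks of length $8K^3$. The *correlation* of two sign sequences on a block is the absolute value of the average of their product. Bob plays arbitrarily. He decodes $1$ if, on some block, some rule in $G$ has correlation above $1/K$ with the actions $\alpha_ts_t$ that he observes. Otherwise he decodes $0$.

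To send $0$, Alice plays independent fair signs. By Hoeffding's inequality and a union bound, the error probability is at most $2K^2\cdot2^K\cdot2e^{-4K}\le e^{-K}$.

To send $1$, Alice keeps a set $V$, initially $H$. In each block she follows a uniformly random rule $h'\in V$. She then deletes from $V$ every rule whose correlation with $h'$ on that block exceeded $1/K$, including $h'$ itself. Once $V$ is empty she plays arbitrarily.

For a given block, join two rules of $V$ if their correlation exceeds $1/K$. The environment is fixed, so this graph does not depend on the choice of $h'$. It has no independent set of size $K$, because $\operatorname{sq}(H)<K$. By Turán's theorem, the average degree plus one is at least $|V|/K$. So each block multiplies the expected size of $V$ by at most $1-1/K$. At the end $V$ is empty, except with probability $2^Ke^{-2K}\le e^{-K}$.

Let $(h,g)$ be a common language. Then $g(y_t)\alpha_ts_t=h(x_t)\alpha_t$ for every $t$. On the block where $h$ is deleted, $g$ therefore passes Bob's test. □

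That a class of small dimension is covered by the correlation neighborhoods of a few members goes back to Blum et al. (1994). Karchmer and Malach (2025) use randomly chosen members in a similar way.

### 6.2. From a channel to coordination

The channel runs only from Alice to Bob. Alice uses it to report what she sees, and Bob answers by teaching her through his play.

*Proof of Theorem 3(i).* Play is divided into stages $K=1,2,\dots$, whose timing depends only on $K$. In each stage each player acts as a sender or as a receiver. We describe the stage with Alice sending and Bob receiving. All transmissions use Lemma 3, and a player who cannot carry out an instruction plays arbitrarily.

Alice first transmits her circuit, padded to $K$ bits. Bob sets $V=H\times G$. There follow $K^4$ epochs, each with two phases.

* **Play.** For $K^9$ periods Bob follows $g'$, where $(h',g')$ is drawn uniformly from $V$. Alice predicts his actions with a fresh run of exponential weights over $H$.
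* **Report.** Alice picks a uniformly random period $t$ of the play phase. She transmits its position in the phase, $x_t$ and $\alpha_t$, padded to $11K$ bits. Bob computes $s_t=o_t\alpha_t\beta_t$, and deletes from $V$ every pair that would have miscoordinated in period $t$.

At most $12K^5$ bits are sent, taking $O(K^{10})$ periods. The stage has length $\Theta(K^{13})$. Call it *successful* if it has at most $K^{12}$ miscoordinations. Each player chooses a role by a fair coin at the outset and after every unsuccessful stage, and otherwise keeps her role.

*A stage with the right roles.* Say $\operatorname{sq}(H)=k$, and let $K\ge K_0=\max(n,k+1)$. Suppose Alice sends and Bob receives. Consider first an ideal run, in which Bob is given every transmitted bit correctly.

Let $\delta_j$ be the fraction of $V$ deleted in epoch $j$. A common language is never deleted, so
$$\sum_j\delta_j\le\ln|H\times G|\le2K .$$
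The reported period is uniform. So the pair drawn in epoch $j$ would miscoordinate, in expectation, in $K^9\,\mathbb E\delta_j$ periods of that play phase.

On any fixed sequence of length $P$, exponential weights makes in expectation at most $\sqrt{(P/2)\ln|H|}$ more mistakes than the best rule in $H$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Comparing Alice with $h'$, the play phases contribute at most
$$K^9\cdot2K+K^4\cdot K^5$$
expected miscoordinations. With the transmissions, the ideal run has $O(K^{10})$.

The real run departs from the ideal one with probability at most $12K^5e^{-K}$, so it too has $O(K^{10})$ expected miscoordinations. By Markov's inequality, a stage $K\ge K_0$ with the right roles is unsuccessful with probability $O(K^{-2})$, whatever happened before.

*All stages.* Period $T$ lies in a stage $K_T=O(T^{1/14})$. Let $F$ count the unsuccessful stages $K$ with $K_0\le K\le K_T$, and let $F'$ count those among them that have the right roles. Then $\mathbb EF'=O(1)$.

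Each of the $F$ stages is followed by coin tosses, which give the right roles with probability $1/4$. Each time they do so, except possibly the last, the next unsuccessful stage is counted by $F'$. Thus $\mathbb EF/4\le\mathbb EF'+1$, and $\mathbb EF=O(1)$.

The stages before $K_0$ cost $O(K_0^{14})$ miscoordinations. The successful stages cost at most $\sum_{K\le K_T}K^{12}=O(K_T^{13})$. The remaining stages cost $O(K_T^{13})$ in expectation. □

### 6.3. Players who cannot get started

If both dimensions are large, each player's actions look like noise to the other until one of them has learned something. We show that neither can be the first.

*Proof of Theorem 3(ii).* Choose $h_1,\dots,h_k\in H$ and $D$ as in Definition 5, and likewise $g_1,\dots,g_k\in G$ and $D'$. The Gram matrix of the $h_i$ has largest eigenvalue at most $2$. So every $f:X\to\{\pm1\}$ satisfies
$$\sum_i\big(\mathbb E_D[fh_i]\big)^2\le2,\tag{1}$$
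and the same holds for Bob.

Draw $u,v$ uniformly from $\{1,\dots,k\}$, and draw $x_t\sim D$ and $y_t\sim D'$, all independently. Set $s_t=h_u(x_t)g_v(y_t)$. This environment is compatible, and by averaging it suffices to bound deterministic teams against it.

Write $\alpha_t=f_t(x_t)$, where the function $f_t$ is determined by Alice's past observations. Put $\xi_t=\alpha_th_u(x_t)$ and $\zeta_t=\beta_tg_v(y_t)$, so that $o_t=\xi_t\zeta_t$. Given $u$, $v$ and the past, these two signs are independent. Denote their conditional means by $p_t=\mathbb E_D[f_th_u]$ and $q_t$. Let $\gamma=2k^{-1/3}$, and let $\tau$ be the first period with $\max(|p_t|,|q_t|)>\gamma$.

Using extra randomness, construct a sign $\zeta^*_t$ that, given $u$, $v$, the past and $x_t$, is uniform and differs from $\zeta_t$ with probability $|q_t|/2$. Run a copy of Alice on the same descriptions. When the copy plays $f^*_t(x_t)$, give it the outcome $f_t^*(x_t)h_u(x_t)\zeta_t^*$.

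These outcomes are fair signs independent of $u$ and of Alice's descriptions, so $f^*_t$ is independent of $u$. By (1),
$$\Pr\big(|\mathbb E_D[f^*_th_u]|>\gamma\text{ for some }t\le T\big)\le\frac{2T}{k\gamma^2}.$$

Except with probability $T\gamma/2$, we have $\zeta^*_t=\zeta_t$ in all periods $t\le T$ with $t<\tau$. In that case $f^*_\tau=f_\tau$ whenever $\tau\le T$. Hence
$$\Pr(\tau\le T,\ |p_\tau|>\gamma)\le\frac{T\gamma}2+\frac{2T}{k\gamma^2}=\frac32\,Tk^{-1/3}.$$
The same bound holds for Bob, so $\Pr(\tau\le T)\le3Tk^{-1/3}$. For every $t\le T$,
$$\mathbb Eo_t=\mathbb E[p_tq_t]\le\gamma^2+3Tk^{-1/3}\le7Tk^{-1/3}.$$
Since $Z_T=\sum_{t\le T}(1-o_t)/2$, the claim follows. □

### 6.4. Fast coordination and eventual coordination

The term that grows with $T$ in Theorem 3(i) cannot be removed. Let $N\ge2$ be a power of two. Let both repertoires consist of the thresholds $h_1,\dots,h_{N-1}$ on $\{1,\dots,N\}$, where $h_w(x)=1$ exactly when $x\le w$.

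Their size is polylogarithmic in $N$. Their statistical query dimension is at most $3$: the disagreement probabilities of three ordered thresholds are additive, so they cannot all lie in $[3/8,5/8]$.

**Proposition 2.** *For these repertoires and $T=30N^2$, every informed team has a compatible environment with $\mathbb EZ_T=\Omega(N/\log^2N)$, as $N\to\infty$.*

*Proof.* Deciding whether sets $I,J\subseteq\{1,\dots,N-1\}$ are disjoint, with shared coins and error at most $1/3$, takes $\Omega(N)$ bits of communication (Kalyanasundaram and Schnitger, 1992; Razborov, 1992). We reduce from this problem, using a variant of the odd cycle game (see Cleve et al., 2004).

In each period, use shared coins to choose $(x_t,y_t,s_t)$ uniformly from the following $3N-1$ entries:

* $(z,z,1)$ for $z\le N$;
* $(z+\mathbf 1_{z\notin I},\,z,\,1)$ and $(z,\,z+\mathbf 1_{z\notin J},\,1)$ for $z<N$;
* $(1,N,-1)$.

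The holder of $I$ knows every $x_t$, the holder of $J$ knows every $y_t$, and both know every $s_t$.

If $w\in I\cap J$, then $(h_w,h_w)$ is a common language. If $I$ and $J$ are disjoint, no pair of functions coordinates on all entries. Indeed, the first two groups force the functions to be equal and constant, which the last entry forbids. Each period is then miscoordinated with conditional probability at least $1/(3N)$. Comparison with a binomial of mean $10N$ shows that $Z_T>N$ with probability at least $9/10$.

Let $\mu$ be the team's worst-case value of $\mathbb EZ_T$ over compatible environments, and let $m=\lfloor10\mu\rfloor+1$. We may assume $m\le N$. By the above and Markov's inequality, testing whether $Z_T\ge m$ decides disjointness with error at most $1/10$.

To locate the next miscoordination, each party computes its player's future actions on the assumption that all further periods are coordinated. The parties then find the first $t$ with $\alpha_ts_t\ne\beta_t$, if there is one, by binary search with hashed equality tests. This takes $O(\log^2N)$ bits and errs with probability at most $1/(10N)$. Hence $m\log^2N=\Omega(N)$. □

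So the exponent $13/14$ cannot be lowered below $1/2$. Strangers may coordinate in almost every period very soon, and still pay an exponential price to coordinate in every period.

## 7. Concluding Remarks

Two players who could each be taught a common language can coordinate without being taught. Two classical measures of learnability govern the cost. The Littlestone dimension governs the worst-case cost of eventual coordination, and the statistical query dimension decides whether repertoires of polynomial size allow approximate coordination quickly. In both cases the simpler repertoire matters most. Assigned roles, shared coins and knowledge of the partner's repertoire change neither Corollary 1 nor Corollary 2.

Several questions remain. Theorems 1 and 2 differ by a factor of up to order $a+1$ when $b$ is close to $a$, and we have not optimized the exponents in Theorem 3. Our protocols may use exponential computation. They also assume two actions and an exact common language, and we do not know the cost when the best pair of rules agrees only approximately.

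## References

Alon, N., O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev, "Adversarial laws of large numbers and optimal regret in online classification," *STOC*, 2021.

Ben-David, S., D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," *COLT*, 2009.

Blum, A., M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich, "Weakly learning DNF and characterizing statistical query learning using Fourier analysis," *STOC*, 1994.

Blum, A. and T. Mitchell, "Combining labeled and unlabeled data with co-training," *COLT*, 1998.

Blume, A., "Coordination and learning with a partial language," *Journal of Economic Theory*, 2000.

Bordt, S. and U. von Luxburg, "A bandit model for human-machine decision making with private information and opacity," *AISTATS*, 2022.

Bun, M., R. Livni, and S. Moran, "An equivalence between private classification and online prediction," *FOCS*, 2020.

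Case, J., S. Jain, F. Montagna, G. Simi, and A. Sorbi, "On learning to coordinate: random bits help, insightful normal forms, and competency isomorphisms," *Journal of Computer and System Sciences*, 2005.

Cesa-Bianchi, N. and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

Cleve, R., P. Høyer, B. Toner, and J. Watrous, "Consequences and limits of nonlocal strategies," *CCC*, 2004.

Collina, N., I. Globus-Harris, S. Goel, V. Gupta, A. Roth, and M. Shi, "Collaborative prediction: tractable information aggregation via agreement," arXiv:2504.06075, 2025.

Crawford, V. and H. Haller, "Learning how to cooperate: optimal play in repeated coordination games," *Econometrica*, 1990.

Goldreich, O., B. Juba, and M. Sudan, "A theory of goal-oriented communication," *Journal of the ACM*, 2012.

Juba, B. and S. Vempala, "Semantic communication for simple goals is equivalent to on-line learning," *ALT*, 2011.

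Kalyanasundaram, B. and G. Schnitger, "The probabilistic communication complexity of set intersection," *SIAM Journal on Discrete Mathematics*, 1992.

Karchmer, A. and E. Malach, "The power of random features and the limits of distribution-free gradient descent," *ICML*, 2025.

Kearns, M., "Efficient noise-tolerant learning from statistical queries," *Journal of the ACM*, 1998.

Kuusisto, A. and R. Rönnholm, "Optimal protocols for the most difficult repeated coordination games," arXiv:2004.07381, 2020.

Leshno, J. D. and M. Sudan, "Universal communication via robust coordination," working paper, 2013, subsequently revised.

Littlestone, N., "Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm," *Machine Learning*, 1988.

Littlestone, N. and M. Warmuth, "The weighted majority algorithm," *Information and Computation*, 1994.

Montagna, F. and D. Osherson, "Learning to coordinate: a recursion theoretic perspective," *Synthese*, 1999.

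Pătraşcu, M., "Unifying the landscape of cell-probe lower bounds," *SIAM Journal on Computing*, 2011.

Razborov, A., "On the distributional complexity of disjointness," *Theoretical Computer Science*, 1992.

Sherstov, A., "Halfspace matrices," *Computational Complexity*, 2008.

Steinhardt, J., G. Valiant, and S. Wager, "Memory, communication, and statistical queries," *COLT*, 2016.
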